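# Nonlinear approximation in an unknown orthonormal product basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse approximation algorithms for functions of many variables need a product basis in which the function is compressible. We show that such a basis can be computed from point evaluations. Suppose that a function of $d$ variables is close to an $s$-term expansion in some unknown bounded orthonormal product basis, with at most $N$ different univariate factors per coordinate. Our algorithm returns an orthonormal product basis and a sparse approximation of relative error $\varepsilon$ in it. For fixed $N$, the number of terms and the running time are polynomial in $s$, $d$ and $1/\varepsilon$, and $\varepsilon$ may be chosen within a polynomial factor of the best $s$-term error over all such bases. For arbitrary $N$, these bounds are quasi-polynomial. No separation, genericity or randomness of the indices or coefficients is assumed. The significant hidden basis functions are recovered up to an error whose logarithmic order is optimal for fixed $N$.

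*2020 AMS Mathematics Subject Classification:* 41A46, 65D15, 65D40, 65Y20, 15A69.

## 1 Introduction

The large coefficients of a high-dimensional function can be found without inspecting all candidates. For the Walsh system this goes back at least to [KM93], and for the Fourier system there are efficient dimension-incremental methods such as [PV16]. Choi, Iwen, Krahmer and Volkmer [CIK18, CIV19] obtained sublinear-time algorithms for general bounded orthonormal product bases. Kämmerer, Potts and Taubert [KPT22] extended the dimension-incremental method to these bases and proved a detection guarantee.

All these methods take the basis as an input, and a wrong choice is expensive. A sum of two functions from one product basis can have $2^{d-1}$ equally large coefficients in another. Even small errors in the univariate bases matter, since they accumulate over the coordinates.

Several lines of work address the choice of a basis. The best-basis algorithm [CW92] searches a finite, tree-structured library and reads the entire signal. Guarantees for dictionary learning [SWW12] and for overcomplete tensor decomposition [BCMV14] rely on random or perturbed data. A nearly best single product function can be found in polynomial time, but with an exponent that depends on the accuracy [BBK+25]. The higher-order singular value decomposition (HOSVD) [DDV00] supplies a natural product basis, which can be far from the best one, cf. Section 4. Tensor train methods [Os11, HNP21, QLG+22] need no sparsifying basis, but do not produce one. Sparsifying changes of the variables, rather than of the basis, are studied in [GKL03, BDSS24, BMWS24].

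Our aim is to compute both an orthonormal product basis $\Psi$ and a short expansion
$$f\approx\sum_{\mathbf k\in J}\hat f_{\mathbf k}\Psi_{\mathbf k}$$
from samples of $f$, and to compete with the best $s$-term approximation in every bounded orthonormal product basis. Theorem 3.8 achieves this up to polynomial factors when the number $N$ of univariate factors per coordinate is bounded, and up to quasi-polynomial factors in general. The factors themselves may be arbitrary elements of large ansatz spaces. To the best of our knowledge, no polynomial-time algorithm was known even for $N=2$ and exactly sparse $f$.

The proof has three main parts.

1. A suitably weighted random anchor removes all terms except a cluster of logarithmic radius in the Hamming distance.
2. The center of such a cluster can be determined much more precisely than by singular vectors. This is the core of the paper. An inaccurate estimate leaves a trace on many small sets of coordinates, which we locate and repair.
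3. A linear program reconciles the centers of different clusters in one orthonormal basis.

Some ingredients are borrowed. Anchors and dimension increments come from the works above. The preliminary sampling step is a variant of [HNP21] with the weighted least squares method of [CM17], and we claim no novelty for it. The first part is related to purification under repeated measurements [MK06]. The repair in the second part is inspired by tensor scaling [BGO+18], and different scales are combined by Lepski's rule [Le90]. The rounding in the third part resembles the filtering technique of [LV92].

The rest of this section fixes the setting. Section 2 describes the algorithm, and Section 3 proves its guarantee. Section 4 gives examples, and Section 5 discusses the limitations.

### 1.1 Orthonormal product bases

Let $\mu=\mu_1\times\dots\times\mu_d$ be a product of probability measures. We are given complex ansatz spaces $H_j\subset L_2(\mu_j)$ of dimension $n$, for instance spaces of polynomials or splines. For $\mathfrak u\subset\{1,\dots,d\}$ we put $H_{\mathfrak u}=\bigotimes_{j\in\mathfrak u}H_j$, and we write $H$ for the full product. All norms of functions are $L_2$ norms unless indicated otherwise.

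Orthonormal bases $(\phi_{j,a})_a$ of the spaces $H_j$ define an orthonormal product basis $\Phi_{\mathbf k}=\bigotimes_j\phi_{j,k_j}$ of $H$. We write $\Phi_{\mathfrak u,\mathbf k}$ for the product over $j\in\mathfrak u$. Let $\Sigma(s,N,B)$ be the set of all functions
$$h=\sum_{\mathbf k\in I}c_{\mathbf k}\Phi_{\mathbf k},\qquad |I|\le s,$$
where $\Phi$ is **any** orthonormal product basis of $H$, and
$$|\{k_j:\mathbf k\in I\}|\le N\quad(1\le j\le d),\qquad \|\Phi_{\mathbf k}\|_\infty\le B\quad(\mathbf k\in I).$$
Each factor has supremum norm at least one, so also $\|\Phi_{\mathfrak u,\mathbf k}\|_\infty\le B$. We assume $s,d\ge2$ and $2\le N\le n$. The choice $N=\min(s,n)$ imposes no restriction.

For unit vectors $u,v$, let $P_v$ be the orthogonal projection onto $\mathbb Cv$, let $Q_v=\mathrm{Id}-P_v$, and put
$$\delta(u,v)=\sqrt{1-|\langle u,v\rangle|^2}=\|Q_vu\|=\|P_u-P_v\|.$$
This distance satisfies the triangle inequality, as does $\delta^p$ for $0<p\le1$. Since $\|P_u+P_v\|=1+|\langle u,v\rangle|$, we have
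$$Q_u+Q_v\succeq\tfrac12\delta(u,v)^2\,\mathrm{Id}.\tag{1.1}$$

### 1.2 Marginals and weighted anchors

Operators on $H_j$ act on tensor products through the $j$-th factor. The *marginal* of $w\in H_{\mathfrak u}\setminus\{0\}$ in coordinate $j$ is the positive semidefinite operator $\varrho_j(w)$ on $H_j$ defined by
$$\operatorname{tr}(\varrho_j(w)A)=\langle Aw,w\rangle/\|w\|^2 .$$

An *anchor* is a product function $\xi=\bigotimes_{j\in\mathfrak u^{\mathrm c}}\xi_j$ with $\xi_j\in H_j$. For $g\in H$ we put
$$g_\xi=\int g(\cdot,\tilde{\mathbf x})\,\overline{\xi(\tilde{\mathbf x})}\,\mathrm d\mu_{\mathfrak u^{\mathrm c}}(\tilde{\mathbf x})\in H_{\mathfrak u}.$$
The point anchors of [KPT22] correspond to reproducing kernels $\xi_j$.

Let $\gamma$ be the law of $\xi$ when the $\xi_j$ are independent standard complex Gaussian vectors. Then
$$\int\|g_\xi\|^2\,\mathrm d\gamma(\xi)=\|g\|^2.\tag{1.2}$$
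For $\|g\|=1$ we draw anchors from the probability measure
$$\mathrm d\nu(\xi)=\|g_\xi\|^2\,\mathrm d\gamma(\xi).$$
None of these definitions refers to a basis.

## 2 The nonlinear approximation algorithm

Given $s,N$ and $\varepsilon\in(0,1)$, let $L$ be the smallest power of two with $2^L\ge sd$. We set
$$\lambda=\lceil\log_2N\rceil,\qquad p=1/\lambda,\qquad \tau=2^{-1000\lambda L},\qquad \theta=\frac{\varepsilon}{4\sqrt s},$$
$$M=\lceil2\theta^{-2}\ln(100s)\rceil,\qquad \eta=\frac{\tau^5}{100\sqrt M},\qquad D=\lceil40\ln(2s/\eta)\rceil .$$
We have not optimized any constant. For an absolute constant $c$,
$$\varepsilon(sd)^{-c\lambda}\le\eta\le\theta/100,\qquad \lambda L\le D\le c\big(\lambda\ln(sd)+\ln(1/\varepsilon)\big).\tag{2.1}$$

### 2.1 The method

**Algorithm 1 (Approximation in an unknown basis).**

*Input:* the spaces $H_j$, the black box $f$, and $s,N,B,\varepsilon$.

1. **Sampling.** Compute the surrogate $g_0\in H$ described below. Let $H_j'$ be spanned by $N$ leading eigenvectors of $\varrho_j(g_0)$, and let $P$ be the orthogonal projection onto $\bigotimes_jH_j'$. Put $g=Pg_0/\|Pg_0\|$.
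2. **Factor identification.** Split the coordinates into two parts by independent fair coin flips. For each part $\mathfrak u$, draw $M$ independent anchors $\xi$ from $\nu$, and apply Algorithm 2 to each $w=g_\xi/\|g_\xi\|$.
3. **Basis identification.** For each part $\mathfrak u$, convert the $M$ results into orthonormal bases $(\psi_{j,a})_a$, $j\in\mathfrak u$.
4. **Index identification.** Compute the set $J$ of all $\mathbf k$ with
$$|\langle g,\Psi_{\mathbf k}\rangle|\ge\theta_+:=\frac{\varepsilon^2}{32\sqrt s}\exp(-2^{32}\lambda D).$$

*Output:* $\Psi$, $J$, and $\hat f_{\mathbf k}=\langle Pg_0,\Psi_{\mathbf k}\rangle$ for $\mathbf k\in J$.

#### Sampling

Put $r=\lceil3200d^3s^2B^2\rceil$, $M_0=3200d^3(rn)^2$ and $U_0=\mathbb C$. For $t=1,\dots,d$, choose an orthonormal basis $e_1,\dots,e_q$ of $U_{t-1}\otimes H_t$, and let $K=q^{-1}\sum_a|e_a|^2$. Draw $M_0$ independent nodes from $K\,\mathrm d\mu_{\{1,\dots,t\}}$. Let $R_t$ be the least squares fit in $U_{t-1}\otimes H_t$ on these nodes, with weights $1/K$.

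If $t<d$, draw $r$ independent points $\tilde{\mathbf x}_i$ from $\mu_{\{t+1,\dots,d\}}$ and set
$$U_t=\operatorname{span}\{R_tf(\cdot,\tilde{\mathbf x}_i):1\le i\le r\}.$$
If this space is zero, replace it by any line in $U_{t-1}\otimes H_t$. Finally, put $g_0=R_df$. No further samples are taken.

#### Factor identification

Algorithm 2 maintains unit vectors $v_j$, $j\in\mathfrak u$, as estimates of the factors of one hidden basis function. We call $T\subset\mathfrak u$ *active* if
$$\|Q^v_Tw\|\ge\tau,\qquad Q^v_T=\prod_{j\in T}Q_{v_j}.$$
Subsets of active sets are active. Hence the active sets up to a given size can be listed by adding one coordinate at a time.

**Algorithm 2 (Center of a cluster).**

*Input:* a unit vector $w\in H_{\mathfrak u}$.

For each $b\in\{1,2,4,\dots,L\}$, put $t=L/b$, $\alpha_b=2^{-3\lambda b}$ and $\beta=2^{-11\lambda b}$, and proceed as follows.

- (a) For each $j\in\mathfrak u$, let $v_j$ be a leading eigenvector of $\varrho_j(w)$.
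- (b) List the active sets of size $200t$. Greedily choose an inclusion-maximal subfamily $\mathcal T$ in which any two sets share fewer than $t$ elements.
- (c) If $|\mathcal T|\le10s\binom Dt$, put $v^{(b)}=v$ and continue with the next $b$.
- (d) Otherwise draw $T\in\mathcal T$ uniformly and *update* it. Start with $G_j=\mathrm{Id}$ for $j\in T$, and write $G=\prod_{j\in T}G_j$. In each of $22\lambda b$ rounds, compute leading eigenvectors $y_j$ of $\varrho_j(Gw)$ for all $j\in T$, and then replace each $G_j$ by $(\mathrm{Id}-\frac12P_{y_j})G_j$. Afterwards, replace $v_j$, $j\in T$, by a right singular vector of $G_j$ for its smallest singular value.
- (e) If more than $D/(t\beta^2)$ updates have been made since the last execution of (a), return to (a). Otherwise return to (b).

*Output:* for each $j$, the vector $v_j^{(b)}$ with the largest $b$ such that $\delta(v_j^{(a)},v_j^{(2a)})\le2\alpha_a$ for all powers of two $a<b$.

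In Algorithm 1 we have $w\in\bigotimes_{j\in\mathfrak u}H_j'$. Each $G_j$ then preserves $H_j'$ and is the identity on its orthogonal complement. Thus all computed vectors lie in $H_j'$.

#### Basis identification

Let $v^1,\dots,v^M$ be the outputs for one part $\mathfrak u$. The quantity
$$\omega(v,v')=\min\{|\langle v,v'\rangle|,\delta(v,v')\}$$
measures how far two unit vectors are from being either orthogonal or parallel. We find $x_{ij}\ge0$ satisfying the linear constraints
$$\sum_{j\in\mathfrak u}x_{ij}\le2^{25}D+1,\qquad x_{ij}+x_{i'j}\ge\frac{\lceil d\,\omega(v^i_j,v^{i'}_j)^p\rceil}{d}\tag{2.2}$$
for all $i,i',j$.

For each fixed $j$, put $r_i=(2x_{ij})^\lambda$. We go through the indices with $r_i\le1/(4N)$ in order of increasing $r_i$. The vector $v_j^i$ is selected if its inner product with every previously selected vector has modulus at most $r_i$. We apply the Gram–Schmidt process to the selected vectors in this order. The result is completed to an orthonormal basis $\psi_{j,1},\dots,\psi_{j,N}$ of $H_j'$, and then to one of $H_j$.

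#### Index identification

For $t=1,\dots,d$, we extend the retained indices by one component and keep $(k_1,\dots,k_t)$ if
$$\|P_{\psi_{1,k_1}}\cdots P_{\psi_{t,k_t}}g\|\ge\theta_+.$$
These norms decrease under extension. By Parseval's identity, at most $\theta_+^{-2}$ indices survive each increment. The last increment yields exactly $J$.

### 2.2 Complexity

We work in the real-number model, with random numbers and with spectral decompositions at polynomial cost. We assume that some orthonormal basis of each $H_j$ can be evaluated. We also assume that one can sample from $\mu_j$ and from $|\phi|^2\mathrm d\mu_j$, for unit $\phi\in H_j$, at a cost polynomial in $n$.

Step 1 uses at most $drM_0=\mathcal O(d^{13}s^6B^6n^2)$ samples. The nested spaces $U_t$ represent $g_0$ and $g$ as tensor trains $A_1(x_1)\cdots A_d(x_d)$ with matrices of size at most $r$. For such functions, quadratic forms of product operators are computed by one sweep through the coordinates, cf. [Os11]. All marginals and norms above are obtained in this way, at a cost polynomial in $d,n,r$.

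Nodes and anchors are drawn one coordinate at a time, as in [FV12]. For nodes, each conditional law is a mixture of measures $|\phi|^2\mathrm d\mu_j$. For anchors, it has density $\langle\varrho\xi_j,\xi_j\rangle$ with respect to the Gaussian measure, where $\varrho$ is a computable marginal. In an eigenbasis of $\varrho$, this is a mixture of Gaussian laws with one size-biased coordinate.

The cost of Algorithm 2 is bounded in Lemma 3.6. Algorithm 1 reports failure if a step is undefined or if it exceeds the operation count in Theorem 3.8.

## 3 Theoretical recovery guarantee

Throughout this section we fix $h=\sum_{\mathbf k\in I}c_{\mathbf k}\Phi_{\mathbf k}\in\Sigma(s,N,B)$. It is used only in the analysis.

### 3.1 Sampling and localization

**Lemma 3.1.** *With probability at least $0.98$, we have $\|g_0-h\|\le20d\,\|f-h\|$.*

*Proof.* Put $\kappa=1/(4d)$. In increment $t$ we consider two empirical Gram matrices. The first is the weighted Gram matrix of $e_1,\dots,e_q$ on the nodes. The second, for $t<d$, is that of the at most $s$ distinct functions $\Phi_{\{t+1,\dots,d\},\mathbf k}$, $\mathbf k\in I$, on the points $\tilde{\mathbf x}_i$.

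Given the earlier increments, both matrices have mean $\mathrm{Id}$. Their mean squared Frobenius deviations are at most $q^2/M_0$ and $s^2B^2/r$, respectively, and $q\le rn$. Let $\mathcal G_t$ be the event that all deviations up to increment $t$ are at most $\kappa$. Markov's inequality gives $\mathbb P(\mathcal G_d)\ge0.99$.

Let $\Pi$ be the orthogonal projection onto $U_{t-1}\otimes H_t$, and let $z$ be a fixed $L_2$ function. The weighted empirical inner products of $z-\Pi z$ with the $e_a$ have mean zero. Their variances sum to at most $(q/M_0)\|z-\Pi z\|^2$. On $\mathcal G_t$, the inverse Gram matrix has norm at most two. Hence, given the earlier increments,
$$\mathbb E\big[\mathbf 1_{\mathcal G_t}\|R_tz-\Pi z\|^2\big]\le\kappa^2\|z-\Pi z\|^2.\tag{3.1}$$

Let $\Pi_t$ be the orthogonal projection onto $U_t$, acting on the first $t$ variables. Define
$$a_t^2=\mathbb E\big[\mathbf 1_{\mathcal G_t}\|h-\Pi_th\|^2\big]\quad(t<d),\qquad a_d^2=\mathbb E\big[\mathbf 1_{\mathcal G_d}\|h-g_0\|^2\big],$$
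with $a_0=0$. For $t<d$, the bound on the second Gram matrix and the definition of $U_t$ give, on $\mathcal G_t$,
$$(1-\kappa)\|h-\Pi_th\|^2\le\frac1r\sum_i\|(h-\Pi_th)(\cdot,\tilde{\mathbf x}_i)\|^2\le\frac1r\sum_i\|(h-R_tf)(\cdot,\tilde{\mathbf x}_i)\|^2.$$
We insert
$$h-R_tf=(h-\Pi h)-\Pi(f-h)-(R_tf-\Pi f)$$
and note that $\Pi h=\Pi_{t-1}h$. Minkowski's inequality and (3.1) yield
$$a_t\le\frac{1+\kappa}{\sqrt{1-\kappa}}\,(a_{t-1}+\|f-h\|)\le(1+2\kappa)(a_{t-1}+\|f-h\|).$$
The same decomposition gives this bound for $t=d$. Thus $a_d\le2d\|f-h\|$, and Markov's inequality completes the proof. ∎

A *cluster with center* $(u_j)_{j\in\mathfrak u}$ is a unit vector
$$w_0=\sum_ia_iF_i\in H_{\mathfrak u},$$
where the $F_i$ are at most $s$ orthonormal products of unit vectors, and the $j$-th factor of $F_i$ equals $u_j$ outside a set $E_i$ with $|E_i|\le D$. In particular, $\sum_i|a_i|\le\sqrt s$.

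Let $d_{\mathfrak u}(\mathbf k,\mathbf l)$ count the $j\in\mathfrak u$ with $k_j\ne l_j$. We call the split in Step 2 *balanced* if any two indices of $I$ that differ in more than $D$ coordinates differ in at least $D/4$ coordinates of each part. By Hoeffding's inequality, this fails with probability at most $s^2\mathrm e^{-D/8}\le1/100$.

**Lemma 3.2.** *Let the split be balanced, $\|g\|=1$ and $\|g-h\|\le\eta$. For each part $\mathfrak u$ there is a map $\xi\mapsto\mathbf k(\xi)\in I$ with the following properties.*

1. *Except on a set of $\nu$-measure at most $1/(100M)$, the vector $g_\xi/\|g_\xi\|$ is within $\tau^5$ of a cluster with center $(\phi_{j,k_j(\xi)})_{j\in\mathfrak u}$.*
2. *If $|c_{\mathbf k}|\ge\theta$, then $\nu\{d_{\mathfrak u}(\mathbf k(\xi),\mathbf k)\le D\}\ge\theta^2/2$.*

*Proof.* Let $\mathbf k(\xi)$ maximize $A_{\mathbf k}(\xi)=|c_{\mathbf k}\langle\Phi_{\mathfrak u^{\mathrm c},\mathbf k},\xi\rangle|$, with ties broken by a fixed order. Write $h_\xi=h_\xi^{\rm near}+h_\xi^{\rm far}$, where the first part collects the terms $\mathbf l$ with $d_{\mathfrak u}(\mathbf k(\xi),\mathbf l)\le D$. The Cauchy–Schwarz inequality and $A_{\mathbf l}^2\le A_{\mathbf k(\xi)}A_{\mathbf l}$ give
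$$\|h_\xi^{\rm far}\|^2\le s\sum_{d_{\mathfrak u}(\mathbf k,\mathbf l)>D}A_{\mathbf k}(\xi)A_{\mathbf l}(\xi).$$

Under $\gamma$, the variables $\langle\phi_{j,a},\xi_j\rangle$ are independent standard complex Gaussians, whose modulus has mean $\sqrt\pi/2$. Therefore
$$\int A_{\mathbf k}A_{\mathbf l}\,\mathrm d\gamma=|c_{\mathbf k}c_{\mathbf l}|\,(\pi/4)^{d_{\mathfrak u^{\mathrm c}}(\mathbf k,\mathbf l)}.$$
Since the split is balanced and $\|h\|\le2$, we obtain
$$\int\|h_\xi^{\rm far}\|^2\,\mathrm d\gamma\le4s^2(\pi/4)^{D/4}\le\eta^2.$$
Together with (1.2), this shows
$$\int\|g_\xi-h_\xi^{\rm near}\|^2\,\mathrm d\gamma\le4\eta^2.\tag{3.2}$$

By (3.2), the set where $\|g_\xi-h_\xi^{\rm near}\|>\frac12\tau^5\|g_\xi\|$ has $\nu$-measure at most $16\eta^2\tau^{-10}\le1/(100M)$. Elsewhere the two normalized vectors differ by at most $\tau^5$. After merging terms with equal $\mathbf l_{\mathfrak u}$, the normalized $h_\xi^{\rm near}$ is a cluster. This proves the first claim.

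For the second claim, (1.2) gives
$$\int|\langle g_\xi,\Phi_{\mathfrak u,\mathbf k}\rangle|^2\,\mathrm d\gamma\ge|\langle g,\Phi_{\mathbf k}\rangle|^2\ge(\theta-\eta)^2.$$
Where $d_{\mathfrak u}(\mathbf k(\xi),\mathbf k)>D$, we have $h_\xi^{\rm near}\perp\Phi_{\mathfrak u,\mathbf k}$. By (3.2), this region contributes at most $4\eta^2$ to the integral. Its complement therefore has $\nu$-measure at least $(\theta-\eta)^2-4\eta^2\ge\theta^2/2$. ∎

### 3.2 The center of a cluster

We first record what the marginals alone can achieve.

**Lemma 3.3.** *Let $T\subset\mathfrak u$, and let $u_j$, $j\in T$, be unit vectors. Let $z_0$ be a linear combination of product functions, each of which has the factor $u_j$ for all but at most $q$ of the $j\in T$. If $z\ne0$ and $y_j$ is a leading eigenvector of $\varrho_j(z)$, then*
$$\sum_{j\in T}\delta(u_j,y_j)^2\le4\left(q+|T|\frac{\|z-z_0\|^2}{\|z\|^2}\right).$$

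*Proof.* We have $\operatorname{tr}(\varrho_j(z)Q_{y_j})\le\operatorname{tr}(\varrho_j(z)Q_{u_j})$. Thus (1.1) implies
$$\delta(u_j,y_j)^2\le4\operatorname{tr}(\varrho_j(z)Q_{u_j}).$$
The operator $\sum_{j\in T}Q_{u_j}$ has norm at most $|T|$, and $z_0$ lies in its spectral subspace for $[0,q]$. The component of $z$ orthogonal to that subspace has norm at most $\|z-z_0\|$. Summing over $j$ proves the claim. ∎

For the rest of this subsection, $w$ is a unit vector and $w_0=\sum_ia_iF_i$ is a cluster with center $(u_j)$ such that $\|w-w_0\|\le\tau^5$. By Lemma 3.3, the vectors chosen in (a) satisfy
$$\sum_j\delta(u_j,v_j)^2\le8D.\tag{3.3}$$
This is too weak for polynomial sparsity, as Section 4.1 shows. We need the exponent $p\le1$ in place of $2$.

Fix a scale $b$ and recall that $bt=L$. Call a coordinate $j$ *wrong* if $\delta(u_j,v_j)>\beta$. Call a set $T$ *clean* if $|T\cap E_i|<t$ for all $i$.

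**Lemma 3.4.** *A clean active set $T$ of size $200t$ contains more than $100t$ wrong coordinates before its update, and at most $36t$ afterwards.*

*Proof.* Suppose that at least $100t$ coordinates of $T$ are not wrong. For each $i$, at least $99t$ of them lie outside $E_i$, so $\|Q_T^vF_i\|\le\beta^{99t}$. Then
$$\|Q_T^vw\|\le\sqrt s\,2^{-1089\lambda L}+\tau^5<\tau,$$
which contradicts the activity of $T$.

Now put $m=22\lambda b$ and consider one round of the update. We have $\|G\|\le1$ and
$$\|Gw\|\ge2^{-200tm}=2^{-4400\lambda L}.$$
Put $u_j'=G_ju_j/\|G_ju_j\|$. Each $GF_i$ has a factor proportional to $u_j'$ for all but at most $t-1$ of the $j\in T$. Lemma 3.3, applied to $Gw$ and $Gw_0$, gives
$$\sum_{j\in T}\delta(u_j',y_j)^2\le4\big(t-1+200t\,2^{8800\lambda L}\tau^{10}\big)\le4t.$$

The round multiplies $\|G_ju_j\|^2$ by $\frac14\big(1+3\delta(u_j',y_j)^2\big)$. After $m$ rounds, the numbers $\log_2(4^m\|G_ju_j\|^2)$ are therefore nonnegative, and their sum is at most $12tm/\ln2\le18tm$. At most $36t$ of them exceed $m/2$. All other coordinates satisfy
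$$\|G_ju_j\|\le2^{-3m/4}.$$

Consider such a coordinate. The singular values of $G_j$ are at most one, and their product is $2^{-m}$. The smallest is at most $2^{-3m/4}$, so all others are at least $2^{-m/4}$. The new vector $v_j$ thus satisfies $2^{-m/4}\delta(u_j,v_j)\le\|G_ju_j\|$. Hence $\delta(u_j,v_j)\le2^{-m/2}=\beta$. ∎

Next we show that the stopping rule certifies the estimate, regardless of the preceding random choices.

**Lemma 3.5.** *If the condition in (c) holds, then at most $2^{22+b}D$ coordinates satisfy $\delta(u_j,v_j)>\alpha_b$.*

*Proof.* Suppose that the set $Z$ of these coordinates is larger. Call a $t$-element set *forbidden* if it lies in some $E_i$ or in some member of $\mathcal T$. There are at most $11s\binom Dt\binom{200t}{t}$ forbidden sets.

A uniformly random subset of $Z$ of size $201t$ contains a given $t$-element set with probability at most $\binom{201t}{t}/\binom{|Z|}{t}$. We use
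$$\binom{201t}{t}\le550^t,\qquad s\le2^{bt},\qquad \binom Dt\Big/\binom{|Z|}t\le\Big(\frac D{|Z|}\Big)^t .$$
The expected number of forbidden subsets is then at most
$$\big(11\cdot550^2\cdot2^bD/|Z|\big)^t<1.$$
So there is a set $T^*\subset Z$ of size $201t$ without forbidden subsets.

By (1.1),
$$(\alpha_b^2/2)^{201t}\le\Big\langle\prod_{j\in T^*}(Q_{u_j}+Q_{v_j})\,w_0,w_0\Big\rangle=\sum_{T'\subset T^*}\|Q^v_{T'}Q^u_{T^*\setminus T'}w_0\|^2.$$
Since $T^*$ is clean, the terms with $|T^*\setminus T'|\ge t$ vanish. Hence some $T'$ with $|T'|>200t$ satisfies
$$\|Q^v_{T'}w_0\|\ge(\alpha_b/2)^{201t}\ge2^{-804\lambda L}\ge2\tau.$$
Every subset of $T'$ of size $200t$ is therefore active. It also shares fewer than $t$ elements with each member of $\mathcal T$. This contradicts the maximality of $\mathcal T$. ∎

**Lemma 3.6.** *Algorithm 2 terminates almost surely, and its output satisfies*
$$\sum_{j\in\mathfrak u}\delta(u_j,v_j)^p\le2^{25}D.$$
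*For a tensor train $w$ of rank at most $r$, its expected cost is $2^{\mathcal O(D)}(dnr)^{\mathcal O(1)}$.*

*Proof. Number of updates.* Each $t$-element set lies in at most one member of $\mathcal T$. Thus at most $s\binom Dt$ members of $\mathcal T$ are not clean, and the set drawn in (d) is clean with probability at least $9/10$.

By Lemma 3.4, a clean update reduces the number of wrong coordinates by at least $64t$. Any other update increases it by at most $200t$. The conditional expected decrease is therefore at least $37t$.

By (3.3), there are initially at most $8D/\beta^2$ wrong coordinates. Optional stopping shows that, without restarts, the expected number of updates is at most $8D/(37t\beta^2)$. By Markov's inequality, each attempt ends in (c) with probability at least $3/4$.

*Number of active sets.* Whenever (b) is executed, at most $200D/\beta^2$ of the $v_j$ have changed since (a). With (3.3), this gives $\sum_j\|Q_{v_j}F_i\|^2\le209D/\beta^2$ for every $i$. For $A=\prod_j(\mathrm{Id}+\beta^2Q_{v_j})$, we obtain
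$$\sum_{T\subset\mathfrak u}\beta^{2|T|}\|Q^v_Tw_0\|^2=\|A^{1/2}w_0\|^2\le s\max_i\|A^{1/2}F_i\|^2\le s\,\mathrm e^{209D}.$$
An active set has $\|Q_T^vw_0\|\ge\tau/2$. The number of active sets of size at most $200t$ is thus at most
$$4s\,\mathrm e^{209D}\beta^{-400t}\tau^{-2}=2^{\mathcal O(D)}.$$
This proves the cost bound.

*Accuracy.* Say that $j$ *passes* scale $b$ if $\delta(u_j,v_j^{(b)})\le\alpha_b$. If $j$ passes all scales up to $b$, the output is taken from a scale at least $b$. Since $\alpha_{2a}\le\alpha_a/8$, its error is at most
$$\alpha_b+2(\alpha_b+\alpha_{2b}+\alpha_{4b}+\dots)\le4\alpha_b.$$
We group the coordinates by the first scale they do not pass. Lemma 3.5 and $\alpha_b^p=2^{-3b}$ give
$$\sum_j\delta(u_j,v_j)^p\le2^{23}D+\sum_{b=2,4,\dots,L}2^{22+b}D\cdot4\cdot2^{-3b/2}+4d\,2^{-3L}\le2^{25}D.\qquad∎$$

### 3.3 A common basis

**Lemma 3.7.** *Let $v_j^i\in H_j'$ be unit vectors. Suppose that for each $i$ there is an index $\mathbf k^i$ with $\sum_{j\in\mathfrak u}\delta(v_j^i,\phi_{j,k_j^i})^p\le2^{25}D$. Then (2.2) is feasible, and Step 3 produces bases with*
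$$\sum_{j\in\mathfrak u}\min_{a\le N}\delta(v_j^i,\psi_{j,a})^p\le16(2^{25}D+1)\qquad\text{for every }i.$$

*Proof.* If two unit vectors $u,u'$ are equal or orthogonal, then
$$\omega(v,v')\le\delta(v,u)+\delta(v',u').$$
In the first case this is the triangle inequality. In the second, it follows from $|\langle v,v'\rangle|\le\|Q_uv\|+|\langle u,v'\rangle|$. Since $x\mapsto x^p$ is subadditive, $x_{ij}=\delta(v_j^i,\phi_{j,k_j^i})^p+1/d$ solves (2.2).

Now take any solution and fix $j$. If $i'$ precedes $i$, then $\omega(v_j^i,v_j^{i'})\le r_i$.

Inner products between selected vectors have modulus at most $1/(4N)$. By Gershgorin's theorem, the Gram matrix of up to $N+1$ of them is at least $\frac34\mathrm{Id}$. Thus at most $N$ vectors are selected, and they are linearly independent. The projection of a selected $v_j^i$ onto the span of its selected predecessors has norm at most $2\sqrt N\,r_i$. This norm equals its distance $\delta$ from the corresponding Gram–Schmidt vector.

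A vector with $r_i\le1/(4N)$ that is not selected is within $r_i$ of an earlier selected vector. It is therefore within $3\sqrt N\,r_i$ of a basis vector. For all remaining vectors, $4Nr_i>1$. In every case,
$$\min_{a\le N}\delta(v_j^i,\psi_{j,a})^p\le(4Nr_i)^p\le16x_{ij},$$
because $N^p\le2$. Summing over $j$ finishes the proof. ∎

### 3.4 Main result

**Theorem 3.8.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$, $\lambda=\lceil\log_2N\rceil$ and $0\ne f\in L_2(\mu)$. Suppose that some $h=\sum_{\mathbf k\in I}c_{\mathbf k}\Phi_{\mathbf k}\in\Sigma(s,N,B)$ satisfies*
$$(sd)^{C\lambda}\,\|f-h\|\le\varepsilon\|f\|.\tag{3.4}$$
*Put $S=(sd)^{C\lambda^2}\varepsilon^{-C\lambda}$. Algorithm 1 uses $\mathcal O(d^{13}s^6B^6n^2)$ samples and at most $(nB)^CS$ operations. With probability at least $4/5$, it returns an orthonormal product basis $\Psi$ and an expansion such that*
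$$\Big\|f-\sum_{\mathbf k\in J}\hat f_{\mathbf k}\Psi_{\mathbf k}\Big\|\le\varepsilon\|f\|,\qquad |J|\le S.\tag{3.5}$$
*On the same event, every $\mathbf k\in I$ with $|c_{\mathbf k}|\ge\varepsilon\|f\|/\sqrt s$ satisfies*
$$\sum_{j=1}^d\min_a\delta(\phi_{j,k_j},\psi_{j,a})\le C\big(\lambda\ln(sd)+\ln(1/\varepsilon)\big).\tag{3.6}$$

*Proof. The surrogate.* Assume the conclusion of Lemma 3.1. In coordinate $j$, the function $h$ lies in a space of dimension at most $N$. By the Eckart–Young theorem, projecting $g_0$ onto $H_j'$ in this coordinate causes an error of at most $\|g_0-h\|$. These projections commute, so $\|g_0-Pg_0\|\le\sqrt d\,\|g_0-h\|$.

Hence both $\|Pg_0-h\|$ and $\|Pg_0-f\|$ are at most $41d^{3/2}\|f-h\|$. For sufficiently large $C$, (2.1) and (3.4) bound this by $\eta\|f\|/2$. After dividing $f$ and $h$ by $\|Pg_0\|$, we have
$$\|g\|=1,\qquad\|g-h\|\le\eta,\qquad\|g-f\|\le\eta.$$

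*The basis.* Except with probability $5/100$, the following statements hold.

- The split is balanced.
- All $2M$ anchors yield clusters as in Lemma 3.2.
- For each part $\mathfrak u$ and each $\mathbf k$ with $|c_{\mathbf k}|\ge\theta$, some anchor has $d_{\mathfrak u}(\mathbf k(\xi),\mathbf k)\le D$.

For the last statement we used $s(1-\theta^2/2)^M\le1/100$.

Fix $\mathbf k$ with $|c_{\mathbf k}|\ge\theta$, and put $\delta_j=\min_{a\le N}\delta(\phi_{j,k_j},\psi_{j,a})$. Lemmas 3.6 and 3.7, applied in both parts, give
$$\sum_{j=1}^d\delta_j^p\le2\big(D+2^{25}D+16(2^{25}D+1)\big)\le2^{31}D.\tag{3.7}$$
Since $\delta_j\le\delta_j^p$ and $\varepsilon\|f\|/\sqrt s\ge\theta$, this proves (3.6).

*The approximation.* Let $\|\cdot\|_{1,\Psi}$ denote the sum of the absolute values of the coefficients in the basis $\Psi$. Using $\ln(1+x)\le x^p/p$ and (3.7), we get
$$\|P\Phi_{\mathbf k}\|_{1,\Psi}=\prod_j\sum_{a\le N}|\langle\phi_{j,k_j},\psi_{j,a}\rangle|\le\prod_j(1+\sqrt N\,\delta_j)\le\exp(2^{32}\lambda D).$$
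The function $\tilde h=P\sum_{|c_{\mathbf k}|\ge\theta}c_{\mathbf k}\Phi_{\mathbf k}$ therefore satisfies
$$\|\tilde h\|_{1,\Psi}\le2\sqrt s\exp(2^{32}\lambda D).$$
Since $Pg=g$, we also have $\|g-\tilde h\|\le\eta+\varepsilon/4$.

Let $z$ be the part of the $\Psi$-expansion of $g$ outside $J$. All its coefficients have modulus less than $\theta_+$. Hence
$$\|z\|^2=\langle z,g\rangle\le\|z\|\,\|g-\tilde h\|+\theta_+\|\tilde h\|_{1,\Psi}\le\|z\|(\eta+\varepsilon/4)+\varepsilon^2/16.$$
It follows that $\|z\|\le\eta+\varepsilon/2$. The total error is at most $2\eta+\varepsilon/2\le\varepsilon\|f\|$. Moreover, $|J|\le\theta_+^{-2}=2^{\mathcal O(\lambda D)}$, which gives (3.5) by (2.1).

*Cost and probability.* On the events above, Section 2.2 and Lemma 3.6 bound the expected number of operations by $2^{\mathcal O(\lambda D)}(nB)^{\mathcal O(1)}$. For sufficiently large $C$, the permitted count is exceeded with probability at most $1/20$. The total failure probability is at most $0.02+0.05+0.05<1/5$. ∎

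**Remark 3.9.** The bound $B$ is used only in Lemma 3.1. If $f$ is given as a tensor train of rank $r$, we may take $g_0=f$. The theorem then holds for all orthonormal product bases, bounded or not, with $r$ in place of $B$ in the operation count.

**Remark 3.10.** Lemmas 3.1–3.6 do not use the relation between $\lambda$ and $N$. Hence, for arbitrary $N$, we may run Steps 1 and 2 with $\lambda=1$. Under the condition $(sd)^C\|f-h\|\le\varepsilon\|f\|$, this takes $(sdnB/\varepsilon)^{\mathcal O(1)}$ operations. Combining the outputs for the two parts gives $M^2$ product functions. With probability at least $4/5$, every $\Phi_{\mathbf k}$ with $|c_{\mathbf k}|\ge\varepsilon\|f\|/\sqrt s$ is matched by one of them with
$$\sum_j\delta(\phi_{j,k_j},v_j)=\mathcal O(\ln(sd/\varepsilon)).$$
Thus the individual basis functions are found in time polynomial in all parameters.

## 4 Examples

Let $n=N=2$, $\phi_0=1$ and $\phi_1(x)=\mathrm e^{2\pi\mathrm ix}$ on the torus.

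### 4.1 The HOSVD basis

The HOSVD uses the eigenvectors of the marginals $\varrho_j(f)$. For
$$f=2^{-1/2}\big(\Phi_{(0,\dots,0)}+\Phi_{(1,\dots,1)}\big),$$
all marginals equal $\frac12\mathrm{Id}$. The basis $(\phi_0\pm\phi_1)/\sqrt2$ is then a valid HOSVD basis, and $f$ has $2^{d-1}$ coefficients of equal modulus in it.

A large spectral gap does not remove the difficulty. Consider the $(d+1)$-sparse function
$$f=2^{-1/2}\Big(1+d^{-1/2}\sum_{j=1}^d\phi_1(x_j)\Big).$$
Its HOSVD basis is $(\phi_0,\phi_1)$ rotated by an angle $\vartheta\sim1/(2\sqrt d)$. Each of the $\binom di$ indices with $i$ nonzero entries has the coefficient
$$2^{-1/2}(\cos\vartheta)^{d-i}(-\sin\vartheta)^i\Big(1+\frac{(d-i)\tan\vartheta-i\cot\vartheta}{\sqrt d}\Big).$$
For fixed $i$ and $d\to\infty$, the squares of these coefficients sum to
$$\tfrac12\,\mathrm e^{-1/4}\,\frac{(3/2-2i)^2}{4^i\,i!}+o(1),$$
and the limit is positive. So for every $i$ there is a fixed accuracy that requires at least $\frac12\binom di$ terms for large $d$.

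The HOSVD basis therefore admits no bound polynomial in $d$ and $1/\varepsilon$, although its errors satisfy $\sum_j\delta_j^2\to1/4$. This explains why (3.3) had to be improved to Lemma 3.6.

### 4.2 Optimality of the identification error

Let $s=2^d$ and $f=\bigotimes_j(\phi_0+\mathrm i\phi_1)/\sqrt2$. All coefficients of $f$ have modulus $s^{-1/2}$, both in the product basis generated by $(\phi_0,\phi_1)$ and in the one generated by $(\phi_0\pm\phi_1)/\sqrt2$. Either can play the role of $\Phi$ in Theorem 3.8.

Elements of these two univariate bases are at distance $2^{-1/2}$ from each other. In dimension two, $\min_a\delta(\phi,\psi_{j,a})$ is the same for both members $\phi$ of an orthonormal basis. By the triangle inequality, for any output $\Psi$, the left side of (3.6) is at least $2^{-3/2}\log_2s$ for one of the two representations. For $N=2$ and constant $\varepsilon$, the bound (3.6) is thus optimal up to a constant factor.

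## 5 Conclusion

Efficient sparse approximation from point evaluations does not require the product basis to be known. When each coordinate uses boundedly many univariate factors, a basis that is polynomially as good as the best one can be found in polynomial time. This holds for arbitrary index sets and coefficients, and under arbitrary $L_2$ perturbations satisfying (3.4).

The result is a complexity statement in the real-number model. The exponents are far too large for practical use, and we report no numerical experiments. Three questions remain open:

- Can the number of terms be made polynomial in $N$?
- Can the factor $(sd)^{C\lambda}$ in (3.4) be replaced by a constant?
- Can the dependence of $|J|$ on $\varepsilon$ be removed?
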